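# A NECESSARY AND SUFFICIENT CONDITION FOR THE BERRY–ESSEEN BOUND IN EFFICIENT ESTIMATION OF A REAL PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider i.i.d. observations from an identifiable one-parameter family whose root density is continuously differentiable in $L_2$, with positive, locally Lipschitz Fisher information. Let $0<\alpha\le1$. We prove that estimators approaching the efficient normal law at the rate $N^{-\alpha/2}$, uniformly near each parameter value, exist if and only if the $L_2$-derivative is locally Hölder of order $\alpha/2$ and, for $\alpha=1$, the truncated third moments of the score are locally bounded. Posterior medians for positive Lipschitz priors on compact intervals then attain this rate. So does the maximum likelihood estimator over a compact interval, in location families and for unimodal likelihoods. In general that estimator may be slower. We find its exact worst-case rate, which is $N^{-1/2}\ln N$ for $\alpha=1$.

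## 1. Introduction and Main Results

Let $P_\theta$, $\theta\in\Theta$, be distinct probability measures indexed by an open interval $\Theta\subset R$. Let $p_\theta$ be their densities with respect to a $\sigma$-finite measure $\mu$, and let $I(\theta)$ be the Fisher information. For an estimator $T=T_N$ based on independent observations $X_1,\dots,X_N$ from $P_\theta$, put
$$\Delta_N(T,\theta)=\sup_{x\in R}\Big|\mathbf P_\theta\big\{\sqrt{NI(\theta)}\,(T_N-\theta)\le x\big\}-\Phi(x)\Big|,$$
where $\Phi$ is the standard normal distribution function. We say that $T$ *has rate $a_N$* on an open set if $\Delta_N(T,\theta)=O(a_N)$ uniformly on its compact subsets.

The convergence $\Delta_N\to0$ for maximum likelihood (ML) and Bayes estimators rests on differentiability of $\sqrt{p_\theta}$ in $L_2(\mu)$, see Le Cam (1970) and Ibragimov and Has'minskii (1981). We determine what has to be added in order to obtain the rate $N^{-1/2}$.

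Sufficient conditions have a long history. Michel and Pfanzagl (1971) and Pfanzagl (1971) treated the ML estimator for smooth likelihoods, and Strasser (1977) compared Bayes and ML estimators. Bentkus, Bloznelis and Götze (1997) sought minimal regularity conditions for M-estimators. They reduced the smoothness to a single derivative, assuming asymptotic convexity and third moments. Later work includes Pinelis (2017) for three times differentiable likelihoods, Portnoy (2012) for regression quantiles, and the bounds for general nonlinear statistics of Shao and Zhang (2022) and Cai, Yang and Zhang (2026).

For sums of i.i.d. standardized variables $Z_i$ the exact answer is due to Ibragimov (1966). The rate is $N^{-\alpha/2}$ if and only if $\mathbf EZ_1^2\mathbb I\{|Z_1|>z\}=O(z^{-\alpha})$ and, for $\alpha=1$, $\mathbf EZ_1^3\mathbb I\{|Z_1|\le z\}=O(1)$. We prove a theorem of this kind for parametric estimation. It involves three conditions.

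**Regularity.** Let $s_\theta=\sqrt{p_\theta}$, and let $\|\cdot\|$ and $(\cdot,\cdot)$ be the norm and scalar product of $L_2(\mu)$. Our standing assumption is:
$$\theta\to s_\theta\in L_2(\mu)\ \text{ has a continuous derivative }\dot s_\theta,\quad I(\theta)=4\|\dot s_\theta\|^2\ \text{ is positive and locally Lipschitz.}\tag{1.1}$$
The Lipschitz requirement concerns only the parametrization, since $I\equiv1$ in the parameter $\int^\theta\sqrt I$.

As $s_\theta\ge0$, we have $\dot s_\theta=0$ a.e. on $\{s_\theta=0\}$. The score is $\ell_\theta=2\dot s_\theta/s_\theta$, with $\ell_\theta=0$ where $s_\theta=0$. By Fubini's theorem there are jointly measurable versions with $s_\theta(x)-s_t(x)=\int_t^\theta\dot s_w(x)\,dw$ for all $x$. We always use these versions.

**Smoothness.** For every compact $J\subset\Theta$ there is a constant $C$ such that
$$\|\dot s_\theta-\dot s_t\|^2\le C|\theta-t|^\alpha,\qquad\theta,t\in J.\tag{1.2}$$

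**Skewness.** For every compact $J\subset\Theta$ there is a constant $C$ such that
$$\big|\mathbf E_\theta\,\ell_\theta^3\,\mathbb I\{|\ell_\theta|\le z\}\big|\le C,\qquad\theta\in J,\ z>0.\tag{1.3}$$

Condition $(H_\alpha)$ means (1.2) if $0<\alpha<1$, and (1.2) together with (1.3) if $\alpha=1$.

Let $K\subset\Theta$ be a compact interval with interior $K^\circ$. By $\hat\theta_N$ we denote any measurable maximizer of the likelihood over $K$. By $\tilde\theta_N$ we denote any posterior median for a prior with a positive Lipschitz density $\pi$ on $K$.

**Theorem 1.1.** *Assume* (1.1) *and let $0<\alpha\le1$. The following statements are equivalent.*

(a) *Condition $(H_\alpha)$ holds.*

(b) *Every point of $\Theta$ has a neighborhood on which some estimator has rate $N^{-\alpha/2}$.*

(c) *For all $K$ and $\pi$, the estimator $\tilde\theta_N$ has rate $N^{-\alpha/2}$ on $K^\circ$.*

Thus the Berry–Esseen bound requires exactly one and a half derivatives of the root density, together with (1.3). No convexity, absolute third moment or separate consistency condition is needed. The estimator in (b) is arbitrary. Hence, under (1.1), every sufficient condition for a locally uniform Berry–Esseen bound for an efficient estimator implies $(H_1)$.

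**Theorem 1.2.** *Assume* (1.1) *and let $0<\alpha\le1$. Suppose that either*

(i) *$p_\theta(x)=f(x-\theta)$ for a Lebesgue density $f$ on $R$, or*

(ii) *the likelihood is almost surely unimodal (quasi-concave) in $\theta$, for every $N$.*

*Then $\hat\theta_N$ has rate $N^{-\alpha/2}$ on $K^\circ$ for all $K$ if and only if $(H_\alpha)$ holds.*

Some restriction of this kind is necessary, as the next theorem shows.

**Theorem 1.3.** *Put $a_N=N^{-\alpha/(4-2\alpha)}$ for $0<\alpha<1$, and $a_N=N^{-1/2}\ln N$ for $\alpha=1$. Under* (1.1) *and $(H_\alpha)$ the estimator $\hat\theta_N$ has rate $a_N$ on $K^\circ$. For every $\alpha\in(0,1]$ there are a family satisfying* (1.1) *and $(H_\alpha)$, an interval $K$ and a point $\theta\in K^\circ$ such that $\limsup_N\Delta_N(\hat\theta,\theta)/a_N>0$.*

In particular, the posterior median satisfies the Berry–Esseen bound whenever some estimator does in the sense of (b), while the ML estimator need not. Our results concern a real parameter in a correctly specified model, and the constants are not made explicit.

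Under (1.2) the remainder in the linearization of an estimator can be of order $N^{-\alpha/4}$, as it is for the sample median. So linearization does not give these rates. Following Huber (1964) and Bentkus, Bloznelis and Götze (1997), we compare the event $\{T>t\}$ with the sign of the score sum at $t$. Without convexity the two events differ, but we show that the resulting error is determined by the median bias at $t$. This step uses the principle that power is insensitive to small perturbations of an efficient test, see Bickel, Chibisov and van Zwet (1981). For the converse, an accurate estimator yields accurate tests. These force the chords of the curve $s_\theta$ to be almost as long as its arcs, which gives (1.2).

Section 2 contains applications and the example announced in Theorem 1.3. The theorems are proved in Section 3. Auxiliary calculations are collected in Section 4.

## 2. Applications and Examples

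**2.1. Location families.** Let $f$ have finite Fisher information, that is, let $\sqrt f$ be absolutely continuous with $(\sqrt f)'\in L_2(R)$. Then (1.1) holds, and Theorems 1.1 and 1.2 give the following result.

**Proposition 2.1.** *Let $f$ have finite Fisher information. The ML estimator of location has rate $N^{-1/2}$ on $K^\circ$ for all $K$ if and only if*
$$\int\big((\sqrt f)'(x+h)-(\sqrt f)'(x)\big)^2dx=O(|h|)\quad\text{and}\quad\sup_{z>0}\Big|\int_{|f'/f|\le z}(f'/f)^3f\,dx\Big|<\infty.$$
*If either condition fails, no estimator has rate $N^{-1/2}$ on any open interval.*

**2.2. The $L_p$-median.** For $p\ge1$ this estimator was studied by Bentkus, Bloznelis and Götze (1997). For $p<1$ its criterion has a local minimum at every observation.

**Example 2.2.** Let $f(x)=c_p\exp(-|x|^p)$, $p>1/2$, so that $\hat\theta_N$ minimizes $\sum|X_i-\theta|^p$ over $K$. For $p\ge1$ it has rate $N^{-1/2}$. For $1/2<p<1$ it has rate $N^{-(p-1/2)}$, and no estimator has a rate with a larger exponent. The sample median therefore lies exactly on the boundary of the Berry–Esseen range.

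**2.3. Densities with an endpoint.**

**Example 2.3.** Let $f(x)=x^{k-1}e^{-x}/\Gamma(k)$ for $x>0$, where $k>2$. For $2<k<3$ the ML estimator has rate $N^{-(k-2)/2}$, and no estimator has a larger exponent. For $k>3$ it has rate $N^{-1/2}$. For $k=3$ no estimator has rate $N^{-1/2}$.

The density $\frac{15}{16}(1-x^2)^2$, $|x|\le1$, also vanishes quadratically at its endpoints, and $\mathbf E_\theta|\ell_\theta|^3=\infty$. Nevertheless its ML estimator has rate $N^{-1/2}$.

**2.4. A family for which maximum likelihood is slow.**

**Example 2.4.** Let $0\le\phi\le1$ be smooth and supported in $(1,2)$, with $\phi(3/2)=1$, and let $h_j=2^{-j}$. Let $N$ run through a sequence which grows so fast that $\sum2/N<1$ and the sets
$$\mathcal J_N=\{j:\ N^{-1/(2-\alpha)}\le h_j\le N^{-1/2}/4\}$$
are disjoint. For $j\in\mathcal J_N$ put $\beta_j=6Nh_j^2$ and $q_j=N^{-2}h_j^{\alpha-2}$. For the other $j\ge1$ put $\beta_j=q_j=0$.

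An observation is a pair $(G,L)$ of independent variables, where $G$ is normal $(\theta,1)$ and
$$\mathbf P_\theta\{L=\pm j\}=\tfrac12q_j\big(1\pm\beta_j\phi(\theta/h_j)\big),\qquad\mathbf P_\theta\{L=0\}=1-\sum q_j.$$
In the parameter $\int_0^\theta\sqrt I$ this family satisfies (1.1) and $(H_\alpha)$. For $K=[-1,1]$ and large $N$ in the chosen sequence,
$$\mathbf P_0\{\hat\theta_N>0\}\ge1/2+c\,a_N,\qquad c>0.$$

## 3. Proofs

**3.1. Notation and auxiliary results.** The change of parameter $\theta\to\int^\theta\sqrt I$ has a positive, locally Lipschitz derivative. It preserves $(H_\alpha)$ and the class of priors, and it commutes with $\hat\theta_N$ and $\tilde\theta_N$. In the definition of $\Delta_N$ it replaces $x$, $|x|\le\ln N$, by $x+O(x^2/\sqrt N)$, so it changes $\Delta_N$ by $O(N^{-1/2})$. We therefore assume that $I\equiv1$.

Except in the proof of (b)$\Rightarrow$(a), we assume $(H_\alpha)$. Throughout, $N$ is large and $\varepsilon=N^{-\alpha/2}$. Positive constants $c,C$ do not depend on $N$ and are uniform for $t$ in compact subsets of $K^\circ$. We write $\mathbf P,\mathbf E$ for $\mathbf P_t,\mathbf E_t$, and
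$$\langle v\rangle=1+|v|,\qquad t_v=t+v/\sqrt N,\qquad v\in V=\sqrt N(K-t).$$

Put $r_v=s_{t_v}-s_t-v\dot s_t/\sqrt N$. Since $\|\dot s_\theta\|$ is constant, $(\dot s_t,\dot s_\theta-\dot s_t)=-\|\dot s_\theta-\dot s_t\|^2/2$. Hence (1.2) gives
$$N\|\partial_vr_v\|^2\le C\varepsilon|v|^\alpha,\quad N\|r_v\|^2\le C\varepsilon|v|^{2+\alpha},\quad\sqrt N|(\dot s_t,r_v)|\le C\varepsilon|v|^{1+\alpha}.\tag{3.1}$$
On $\{s_t>0\}$ define
$$\eta=\ell_t/\sqrt N,\qquad e_v=2r_v/s_t,\qquad Y_v=2(s_{t_v}/s_t-1)=v\eta+e_v,$$
and let these functions vanish elsewhere. Then $\mathbf E\eta=0$ and $N\mathbf E\eta^2=1$.

For an absolutely continuous function $g$ on $V$ with $g(0)=0$, and for $\delta>0$, introduce the Hilbert norm
$$[g]_\delta^2=\int_Vg'(v)^2|v|^{-1}(\delta+|v|)^{-2}dv.$$
The Cauchy–Schwarz inequality and (3.1) give
$$|g(v)|\le[g]_\delta|v|(\delta+|v|),\qquad N\mathbf E[e]_\delta^2\le C\varepsilon\delta^{\alpha-2}.\tag{3.2}$$

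Smoothness also controls the tails of the score:
$$N\mathbf E\eta^2\mathbb I\{|\eta|>y\}\le C\varepsilon y^{-\alpha},\qquad y>0.\tag{3.3}$$
Indeed, $Y_v\ge-2$ implies $e_{\mp4/y}\ge2|\eta|/y$ on $\{\pm\eta>y\}$, and (3.1) applies. If one of the points $\pm4/y$ lies outside $V$, then $\varepsilon y^{-\alpha}\ge c$ and (3.3) is trivial.

Put
$$A=\{s_t>0,\ |\eta|\le1/2,\ [e]_1\le1/4\},\qquad\xi=\eta\,\mathbb I_A,\qquad S=\sum_{i=1}^N\xi(X_i).$$
We write $A_t,\eta_t,\xi_t,S_t$ when the base point matters. Let $B_v=A\cap\{|Y_v|\le1\}$, so that $B_v=A$ for $|v|\le1$. Let
$$d_v=e_v^2+v^4\xi^4+(1+v^2\eta^2)\mathbb I_{A^c}.$$
By (3.1)–(3.3),
$$N\mathbf E\big(\xi^4+(1+\eta^2)\mathbb I_{A^c}\big)\le C\varepsilon,\qquad N\mathbf Ed_v\le C\varepsilon\langle v\rangle^4.\tag{3.4}$$
On $B_v$ we have $Y_v^2\le2v^2\xi^2+2|e_v|$, and off $B_v$ we have $d_v\ge1/16$. It follows that
$$|Y_v^3-v^3\xi^3|+Y_v^4\le Cd_v\ \text{ on }B_v,\qquad1+Y_v^2+|v\xi|^3\le Cd_v\ \text{ off }B_v.\tag{3.5}$$
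So far (1.3) has not been used.

The next three lemmas are proved in Section 4. For a bounded random variable $\zeta$ put
$$\Gamma(\zeta)=|N\mathbf E\zeta^2-1|+N|\mathbf E\zeta^3|+\sup_{y>0}\,yN\mathbf E\zeta^2\mathbb I\{|\zeta|>y\}.$$

**Lemma 3.1.** *Let $\zeta,\zeta_1,\zeta_2,\dots$ be i.i.d. with $|\zeta|\le C$. Put $m=N\mathbf E\zeta$ and $\gamma=\Gamma(\zeta)+\langle m\rangle^2/\sqrt N$, and suppose that $\gamma$ is sufficiently small. For $N/4\le n\le N$, the distribution function of $\zeta_1+\dots+\zeta_n$ is within $C\gamma$ of the normal one with mean $nm/N$ and variance $n/N$. Moreover,*
$$|\mathbf P\{\zeta_1+\dots+\zeta_N>0\}-\Phi(m)|\le C\gamma e^{-|m|}.$$

**Lemma 3.2.** *Let $\theta=t_u$ with $|u|\le\ln N$, and let $\Gamma_\theta$ denote $\Gamma$ computed under $P_\theta$. Then*
$$|N\mathbf E_\theta\xi_t-u|+\Gamma_\theta(\xi_t)+NP_\theta(A_t^c)\le C\varepsilon\langle u\rangle^3,\tag{3.6}$$
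$$\mathbf P_\theta\{S_t>0\}=\Phi(u)+O(\varepsilon),\qquad\mathbf P_\theta\{|S_t-S_\theta-u|>\langle u\rangle/2\}\le C\varepsilon.\tag{3.7}$$

Divide the sample into three blocks of sizes at least $N/4$. Call a random variable $\rho\ge0$ *small* if $\rho\le\rho^{(1)}+\rho^{(2)}+\rho^{(3)}$, where $\rho^{(j)}\ge0$ depends only on block $j$ and $\mathbf E(\rho^{(j)})^2\le C\varepsilon$. The following variables are small:

- the norm of $\sum g(X_i)$, for Hilbert-valued $g$ with $N\mathbf E|g|^2+|N\mathbf Eg|^2\le C\varepsilon$;
- $(\sum g(X_i))^{1/2}$, for $g\ge0$ with $N\mathbf Eg\le C\varepsilon$;
- finite sums of small variables.

Let $W=\sum\zeta(X_i)$ with $|\zeta|\le C$ and $N|\mathbf E\zeta|+\Gamma(\zeta)\le C\varepsilon$. An example is $W=S$. By Lemma 3.1, conditionally on any two blocks,
$$W\text{ falls in a given interval of length }l\text{ with probability at most }C(l+\varepsilon).\tag{3.8}$$
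For small $\rho$, bound $\rho$ by $3\max_j\rho^{(j)}$ and condition on block $j$. Together with Chebyshev's inequality this gives
$$\mathbf P\{\rho>c\}+\mathbf E\rho\,\mathbb I\{|W|\le\rho\}+\mathbf P\{|W|\le\rho^2\}\le C\varepsilon.\tag{3.9}$$

Let $\Lambda(v)=\sum\ln(p_{t_v}/p_t)(X_i)$ and $\lambda_v=2\ln(1+Y_v/2)\,\mathbb I_{B_v}$. Put
$$U(v)=\sum\big(e_v(X_i)-\mathbf Ee_v\big),\qquad R(v)=\sum\lambda_v(X_i)-vS+v^2/2,$$
$$\omega_v=|R(v)|+\Big(\sum\mathbb I_{B_v^c}(X_i)\Big)^{1/2}.$$

**Lemma 3.3.** *Uniformly in $v\in V$, the variable $\langle v\rangle^{-4}\omega_v$ is small, and*
$$N\mathbf E(\lambda_v-v\xi)^2+|N\mathbf E\lambda_v+v^2/2|\le C\varepsilon\langle v\rangle^4.\tag{3.10}$$
*There are a constant $\kappa\in(0,1/8]$ and a small variable $\rho_0$ with the following property. On $\mathcal G_t=\{\rho_0\le\kappa\}$ all $X_i$ lie in $A$, $\Lambda'(0)=S$, and*
$$\Lambda(v)\le vS-2\kappa v^2+U(v)\le vS+\rho_0|v|-\kappa v^2,\qquad v\in V,\tag{3.11}$$
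$$\Lambda(v)\ge vS-\rho_0|v|-Cv^2,\qquad|v|\le1,\tag{3.12}$$
$$\begin{aligned}|e^{\Lambda(v)-vS}-e^{-v^2/2}|&\le Ce^{-\kappa v^2/2}\omega_v,\\ |e^{\Lambda(v)-vS}-e^{-v^2/2}(1+R(v))|&\le Ce^{-\kappa v^2/2}\omega_v^2,\qquad v\in V.\end{aligned}\tag{3.13}$$

**3.2. Reduction to the median bias.** For an estimator $T$ put
$$\tau=\sqrt N(T-t),\qquad b(t)=\mathbf P_t\{T>t\}-1/2,\qquad\chi=\mathbb I\{T>t\}-\mathbb I\{S_t>0\}.$$
By (3.7), $b(t)=\mathbf E\chi+O(\varepsilon)$.

Call $T$ *bracketed* if there is $c\in(0,\kappa]$ and, for each $t$, a small $\rho\ge\rho_0$ such that on $\{\rho\le c\}$
$$S>\rho\ \Rightarrow\ \tau>0,\qquad S<-\rho\ \Rightarrow\ \tau<0,\qquad|\tau|\le C(1+|S|).\tag{3.14}$$

**Lemma 3.4.** *Let $T$ be bracketed. If $0\le u\le\ln N$ and $\mathcal D\subset\{T\le t\}\cup\{S_t\le0\}$, then*
$$\mathbf P_{t_u}(\mathcal D)\le C\big(\mathbf P_t(\mathcal D)+\varepsilon\big).$$
*The same holds if $-\ln N\le u\le0$ and $\mathcal D\subset\{T\ge t\}\cup\{S_t\ge0\}$.*

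*Proof.* By symmetry we consider the first case. Let $0<w\le u$. Outside an event of $\mathbf P_{t_w}$-probability $O(\varepsilon)$, the event $\mathcal D$ implies both $\mathcal G_{t_w}$ and $S_{t_w}\le C-cw$. When $T\le t$ this follows from (3.14) at the base point $t_w$. When $S_t\le0$ it follows from (3.7).

Put $h=\min(w,1)$. By (3.12) at $t_w$, the likelihood at $t_{w-h}$ is then at least $e^{cw-C}$ times the likelihood at $t_w$. Hence
$$\mathbf P_{t_w}(\mathcal D)\le e^{C-cw}\,\mathbf P_{t_{w-h}}(\mathcal D)+C\varepsilon.$$
Iterate this inequality for $w=u,u-1,\dots$. All but a bounded number of the factors are below $1/2$, and the lemma follows. ∎

**Proposition 3.5.** *If $T$ is bracketed, then for $|u|\le\ln N$*
$$\mathbf P_{t_u}\{T>t\}=\Phi(u)+e^{-u^2/2}\,b(t)+O(\varepsilon).\tag{3.15}$$

*Proof.* The event $\{\chi\ne0,\ \rho>c\}$ satisfies both inclusions of Lemma 3.4. Therefore
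$$\mathbf E_{t_u}\chi=\mathbf E\chi e^{\Lambda(u)}\mathbb I\{\rho\le c\}+O(\varepsilon).$$
On $\{\chi\ne0,\ \rho\le c\}$ we have $|S|\le\rho\le1$. There (3.13) gives $|e^{\Lambda(u)}-e^{-u^2/2}|\le C\rho'$, with the small variable $\rho'=\rho+\langle u\rangle^{-4}\omega_u$. By (3.9), $\mathbf E\rho'\mathbb I\{|S|\le\rho'\}\le C\varepsilon$. Thus $\mathbf E_{t_u}\chi=e^{-u^2/2}\mathbf E\chi+O(\varepsilon)$, and (3.7) completes the proof. ∎

Formula (3.15) covers $|x|\le\ln N$ in the definition of $\Delta_N$, and the remaining $x$ are covered by monotonicity. So a bracketed estimator has any rate $a_N\ge\varepsilon$ for which $b(t)=O(a_N)$.

**3.3. Proof of Theorem 1.1.** Clearly (c) implies (b).

*Proof that* (a) *implies* (c). Let $T=\tilde\theta_N$, and work on $\mathcal G_t$. Put
$$g(v)=e^{\Lambda(v)-vS}\,\pi(t_v)/\pi(t),\qquad\Psi(y)=\int_V\operatorname{sign}(v)\,e^{vy}g(v)\,dv.$$
The posterior density of $v$ is proportional to $e^{vS}g(v)$. Hence $\tau$ has the sign of $\Psi(S)$ whenever $\Psi(S)\ne0$. The function $\Psi$ is nondecreasing. Define
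$$\rho_1=\rho_0+\sqrt\varepsilon+\Big(\int_V\omega_v^2e^{-\kappa v^2/4}dv\Big)^{1/2},\qquad Q=\frac12\int_V\operatorname{sign}(v)\,e^{-v^2/2}R(v)\,dv.$$
By Minkowski's inequality $\rho_1$ is small, and $|Q|\le C\rho_1$. By (3.13) and the Lipschitz property of $\pi$,
$$\Psi(y)=2(y+Q)+O(y^2+\rho_1^2),\qquad|y|\le1.$$
For a large constant $C_1$ and $\rho_1\le c$ we obtain $\Psi(-Q-C_1\rho_1^2)<0<\Psi(-Q+C_1\rho_1^2)$. Consequently
$$S+Q>C_1\rho_1^2\ \Rightarrow\ \tau>0,\qquad S+Q<-C_1\rho_1^2\ \Rightarrow\ \tau<0.\tag{3.16}$$

For $\rho_1\le c$, the integrals of $g$ over $[0,1]$ and $[-1,0]$ exceed $1/2$, so $\int e^{vS}g\,dv\ge1/2$. Since $g\le Ce^{-\kappa v^2/2}$, the part of this integral over $|v|\ge C_2(1+|S|)$ is below $1/4$ for large $C_2$. Thus $|\tau|\le C_2(1+|S|)$, and $T$ is bracketed with $\rho=C\rho_1$.

It remains to estimate $b(t)$. We have $S+Q=\sum\zeta(X_i)+O(\varepsilon)$, where
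$$\zeta=\xi+\frac12\int_V\operatorname{sign}(v)\,e^{-v^2/2}(\lambda_v-v\xi)\,dv.$$
Here $|\zeta|\le C$. By (3.6) and (3.10), $N|\mathbf E\zeta|+N\mathbf E(\zeta-\xi)^2\le C\varepsilon$, because the even term $v^2/2$ integrates to $O(\varepsilon)$. Furthermore,
$$|\zeta^3-\xi^3|\le C\big(\xi^4+(\zeta-\xi)^2\big),\qquad\zeta^2\mathbb I\{|\zeta|>y\}\le4\xi^2\mathbb I\{|\xi|>y/2\}+4(\zeta-\xi)^2.$$
Hence $\Gamma(\zeta/\sigma)\le C\varepsilon$, where $\sigma^2=N\mathbf E\zeta^2\to1$. Lemma 3.1 gives $\mathbf P\{\sum\zeta(X_i)>0\}=1/2+O(\varepsilon)$. Now (3.16) and (3.9) yield $b(t)=O(\varepsilon)$. This proves (c).

*Proof that* (b) *implies* (a). Condition $(H_\alpha)$ is local. So we work in an interval on which $\Delta_N(T,\theta)\le CN^{-\alpha/2}$ for all $N$. Take $t$ and $\theta=t+h$ in this interval, with $h>0$ small. Choose $N=\lceil h^{-2}\rceil$, so that $u=h\sqrt N\in[1,2]$.

*Step 1: testing.* For $a\in R$ consider the Bayes risk
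$$\mathcal B(a)=\int\min\big(e^{a/2}p_t^{\otimes N},\,e^{-a/2}p_\theta^{\otimes N}\big)\,d\mu^{\otimes N}.$$
Let $\mathcal B_0(a)$ be the same quantity for the two normal laws $(0,1)$ and $(u,1)$. It is attained by a threshold test. Applying that test to $\sqrt N(T-t)$, we get
$$\mathcal B(a)-\mathcal B_0(a)\le C\varepsilon e^{|a|/2}.\tag{3.17}$$
For $|\operatorname{Re}z|\le1/4$, Fubini's theorem gives
$$\int e^{za}(\mathcal B-\mathcal B_0)(a)\,da=\frac{F(z)}{1/4-z^2},\qquad F(z)=\Big(1-\frac{\psi(z)}N\Big)^N-e^{-\psi_0(z)},$$
where
$$\psi(z)=N\Big(1-\int p_t^{1/2-z}p_\theta^{1/2+z}d\mu\Big),\qquad\psi_0(z)=\big(\tfrac12-2z^2\big)\frac{u^2}4.$$

*Step 2: expansion of $\psi$.* Let $\nu$ be the image of the measure $N(s_\theta-s_t)^2d\mu$ under $x=\ln(p_\theta/p_t)\in[-\infty,\infty]$. Then $\psi(z)=\int k(z,x)\,\nu(dx)$, where
$$k(z,x)=\frac{\cosh(x/2)+2z\sinh(x/2)-e^{zx}}{2\cosh(x/2)-2}$$
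is extended by continuity. With $\bar x=\max(-1,\min(x,1))$, Taylor's formula gives
$$k(z,x)=\big(\tfrac12-2z^2\big)(1+z\bar x/3)+O\big(\langle z\rangle^4\bar x^2\big).\tag{3.18}$$
Put
$$\nu_0=\frac{u^2}4-N\|s_\theta-s_t\|^2,\quad\nu_1=\int\bar x\,d\nu,\quad\nu_2=\int\bar x^2d\nu,\quad\Omega=\nu_0+|\nu_1|+\nu_2+\frac1N.$$
A chord is no longer than its arc, so $\nu_0\ge0$. In particular $\nu$ has mass at most $1$, and $\Omega\le4$. Both $1-\psi/N$ and $e^{-\psi_0/N}$ have modulus at most $1$. Hence
$$|F(z)|\le|\psi-\psi_0|+|\psi_0|^2/N\le C\Omega\langle z\rangle^4.$$

*Step 3: $\Omega\le C\varepsilon$.* Let $\beta$ be the convolution of $\mathcal B-\mathcal B_0$ with the standard normal density. Its Laplace transform is $e^{z^2/2}F(z)/(1/4-z^2)$. Inversion along the lines $\operatorname{Re}z=\pm1/4$ gives $|\beta(a)|\le C\Omega e^{-|a|/4}$. By (3.17), also $\beta(a)\le C\varepsilon e^{|a|/2}$. A weighted geometric mean of these bounds yields
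$$\beta_+(a)\le C\delta e^{-|a|/16},\qquad\delta:=\varepsilon^{1/4}\Omega^{3/4}\ge1/N.$$
Since $\psi_0(0)-\psi(0)=\nu_0/2\ge0$, we have $\int\beta=4F(0)\ge-C/N$. Therefore $\int|\beta|=2\int\beta_+-\int\beta\le C\delta$, and so $|F(i)|\le C\delta$. As $\psi(i)$ is bounded, this means
$$|e^{\psi_0(i)-\psi(i)}-1|\le C\delta.\tag{3.19}$$
Now
$$\operatorname{Re}k(i,x)=\frac12+\frac{1-\cos x}{2\cosh(x/2)-2}\le\frac12+\frac2{1+x^2/48}\le\frac52-c\bar x^2.$$
Thus $\operatorname{Re}(\psi_0(i)-\psi(i))\ge\frac52\nu_0+c\nu_2$, and (3.19) gives $\nu_0+\nu_2\le C\delta$.

By (3.18), $\operatorname{Im}\psi(i)=\frac56\nu_1+O(\nu_2)$. This tends to zero with $h$, because $\nu_1^2\le\nu_2$. Taking arguments in (3.19), we get $|\nu_1|\le C\delta$. Altogether $\Omega\le C\varepsilon^{1/4}\Omega^{3/4}$, that is, $\Omega\le C\varepsilon$.

*Step 4: conclusion.* The average of $\dot s$ over $[t,t+h]$ is $\bar s=(s_{t+h}-s_t)/h$, and
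$$\frac1h\int_t^{t+h}\|\dot s_w-\bar s\|^2dw=\frac14-\|\bar s\|^2=\frac{\nu_0}{u^2}\le Ch^\alpha.$$
We finish as in Campanato (1963). The averages of $\dot s$ over an interval of length $h$ and over either half of it differ by at most $Ch^{\alpha/2}$. Summing along halves which shrink to an endpoint, we find $\|\dot s_t-\bar s\|+\|\dot s_{t+h}-\bar s\|\le Ch^{\alpha/2}$. This proves (1.2), and (3.1)–(3.5) are now available.

Let $\alpha=1$, and take $h=N^{-1/2}$. The set $\{s_t=0\}$ contributes at most $N\|r_1\|^2$ to $\nu_1$. Elsewhere $\bar xY_1^2=\xi^3+O(d_1)$, by (3.5). Hence $4\nu_1=N\mathbf E\xi^3+O(\varepsilon)$, so $N|\mathbf E\xi^3|\le C\varepsilon$. In view of (3.4), this is (1.3) for $z=\sqrt N/2$ and all large $N$.

By (3.3), $\mathbf E|\ell_t|^3\mathbb I\{z<|\ell_t|\le2z\}\le C$ for every $z$. So (1.3) holds for all large $z$, and for bounded $z$ it is trivial. ∎

**3.4. Proof of Theorem 1.3.** Let $T=\hat\theta_N$. By (3.11), on $\mathcal G_t$,
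$$v\ne0,\ \Lambda(v)\ge0\quad\Rightarrow\quad\kappa|v|\le S\operatorname{sign}v+\rho_0.\tag{3.20}$$
Also $\tau\ne0$ if $S\ne0$, since $\Lambda'(0)=S$. Thus $T$ is bracketed with $\rho=\rho_0$.

Suppose that $\mathcal G_t$ holds, $\chi\ne0$ and $\delta\le|S|\le2\delta$ for some $\delta>0$. Then $\tau S<0$ and $|S|\le\rho_0\le1$. By (3.11) and (3.2),
$$0\le\Lambda(\tau)\le-\delta|\tau|-2\kappa\tau^2+[U]_\delta|\tau|(\delta+|\tau|).$$
Hence $[U]_\delta\ge2\kappa$, and one of the three block sums of $U$ has norm at least $2\kappa/3$. By Chebyshev's inequality, (3.2) and (3.8), the event under consideration has probability at most $C(\delta+\varepsilon)\varepsilon\delta^{\alpha-2}$.

Put $\delta_0=\varepsilon^{1/(2-\alpha)}\ge\varepsilon$, and sum over $\delta=2^j\delta_0\le1$, $j\ge0$. Since $\mathbf P\{|S|\le\delta_0\}\le C\delta_0$, we get
$$|b(t)|\le C\delta_0+C\varepsilon\sum_\delta\delta^{\alpha-1}\le Ca_N.$$
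Proposition 3.5 gives the upper bound. The lower bound is Example 2.4. ∎

**3.5. Proof of Theorem 1.2.** Necessity follows from Theorem 1.1. Since $\hat\theta_N$ is bracketed, sufficiency will follow from $b(t)=O(\varepsilon)$.

In case (ii), unimodality and $\Lambda'(0)=S$ give $\chi=0$ on $\mathcal G_t\cap\{S\ne0\}$. By (3.8), $b(t)=O(\varepsilon)$.

Consider case (i). Every ML estimator lies between the smallest and the largest maximizer, so it suffices to treat these two. Let $T$ be the largest one. The proof for the smallest is the same.

By (3.20), on $\mathcal G_t\cap\{|S|\le N^{1/4}\}$ the estimator $T$ equals the largest maximizer over $[t-c,t+c]$. This event has probability $1-O(\varepsilon)$. Translation invariance now gives
$$b(t)=b_N+O(\varepsilon),\tag{3.21}$$
with $b_N$ independent of $t$. We fix $t$ and show that a weighted average of $b(t_v)$ over $|v|\le1$ is $O(\varepsilon)$. All integrals in $v$ below are restricted to $[-1,1]$.

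*Step 1: the derivative.* For $|v|\le1$, the function $\lambda_v$ is absolutely continuous in $v$, with derivative
$$\lambda_v'=\eta_{t_v}\mathbb I_A=\mathbb I_A\,(\xi+e_v')/(1+Y_v/2).$$
Thus $|\lambda_v'-\xi|\le2|e_v'|+\xi^2+|e_v|$, and so $N\mathbf E(\lambda_v'-\xi)^2\le C\varepsilon$.

By (3.6), $\lambda'_v=\xi_{t_v}$ outside a set of $P_t$-measure $O(\varepsilon/N)$. The Cauchy–Schwarz inequality then gives $N\mathbf E|\lambda_v'-\xi_{t_v}|\le C\varepsilon$. Write $\Lambda_n(v)=\sum_{i\le n}\lambda_v(X_i)$. Lemma 3.2, with base point $t_v$ and $u=-v$, yields
$$N\mathbf E\lambda_v'=-v+O(\varepsilon),\qquad\mathbf P\{\Lambda_N'(v)>0\}=\Phi(-v)+O(\varepsilon).\tag{3.22}$$

*Step 2: adding one observation.* Consider
$$M_n=\max_{|w|\le1}\int_{-1}^w\Lambda_n'(v)\,dv,\qquad M_n^+=\int\big(\Lambda_n'(v)\big)_+dv.$$
Each is a maximum of $\int_B\Lambda_n'\,dv$ over a fixed class of sets $B$. For $n=N$ the maximizing sets are $[-1,\hat v]$ and $\{\Lambda_N'>0\}$ respectively, where $\hat v$ is the largest maximizer of $\Lambda_N$ on $[-1,1]$.

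Let $M_n^*$ stand for either functional, and let $B^*$ be its maximizing set for $n=N$. Then
$$D:=M^*_{N+1}-M^*_N-\int_{B^*}\lambda_v'(X_{N+1})\,dv\ge0.$$
Averaging over the subsamples of size $N$, as in Mak, Morton and Wood (1999), gives $\mathbf EM^*_{N+1}\le(1+1/N)\mathbf EM^*_N$. Also $\mathbf EM_N^*\le\int\mathbf E|\Lambda_N'|\,dv\le C$. With (3.22) this shows that $\mathbf ED\le C/N$.

Let $g=\operatorname{sign}\ell_t-\mathbf E\operatorname{sign}\ell_t$. Since $|g|\le2$ and $D\ge0$, we have $|\mathbf Eg(X_{N+1})D|\le C/N$. Therefore
$$\sqrt N\,\mathbf Eg(X_{N+1})M^*_{N+1}=\int m(v)\,\mathbf P\{v\in B^*\}\,dv+O(N^{-1/2}),$$
where $m(v)=\sqrt N\,\mathbf Eg\lambda_v'=\mathbf E|\ell_t|+O(\sqrt\varepsilon)$. In particular $c\le m(v)\le C$.

Put $n=N+1$ and $Z=n^{-1/2}\sum_{i\le n}g(X_i)$. Subtract the two identities, and use the symmetry of $M_n^*$ in the observations together with (3.22). We obtain
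$$\Big|\int m(v)\big(\mathbf P\{\hat v>v\}-\Phi(-v)\big)dv\Big|\le\mathbf E|Z|(M_n^+-M_n)+C\varepsilon.\tag{3.23}$$

*Step 3: the right side of* (3.23) *is $O(\varepsilon)$.* Write $\Lambda_n'(v)=S'-v+H(v)$, where
$$S'=\sum_{i\le n}\xi(X_i),\qquad H(v)=\sum_{i\le n}h_v(X_i),\qquad h_v=\lambda_v'-\xi+v/n.$$
By Step 1, $n\mathbf Eh_v^2+n|\mathbf Eh_v|\le C\varepsilon$. Let $H^*$ be the uncentered Hardy–Littlewood maximal function of $H\,\mathbb I_{[-1,1]}$. Then $|H|\le H^*$ a.e., and $\int(H^*)^2dv\le C\int H^2dv$.

Let $w$ maximize $\Lambda_n$ on $[-1,1]$. Then $M_n^+-M_n$ is the integral of $|\Lambda_n'(v)|$ over those $v$ for which $(w-v)\Lambda_n'(v)<0$. Take such a $v<w$. The average of $\Lambda_n'$ over $[v,w]$ is nonnegative, so $S'-v\ge-H^*(v)$. Since $\Lambda_n'(v)<0$, also $S'-v\le H^*(v)$ a.e. The case $v>w$ is symmetric. Hence
$$M_n^+-M_n\le2\int H^*(v)\,\mathbb I\{|S'-v|\le H^*(v)\}\,dv.$$

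Attach $X_n$ to one of the blocks, and let $Z_j,H_k$ be the block sums of $Z,H$. Then $|Z|\le\sum_j|Z_j|$ and $H^*\le3\max_kH_k^*$. For each pair $(j,k)$ we apply (3.8) to a block different from both. This gives
$$\mathbf E|Z|(M_n^+-M_n)\le C\sum_{j,k}\mathbf E|Z_j|\int H_k^*(H_k^*+\varepsilon)\,dv\le C\sum_{j,k}\int\mathbf E(1+Z_j^2)\big(H_k(v)^2+\varepsilon^2\big)dv.$$
The summands of $Z_j$ are centered and bounded by $2/\sqrt n$. Expanding the squares, we find that the last integrand is at most $C\big(n\mathbf Eh_v^2+(n\mathbf Eh_v)^2+\varepsilon^2\big)\le C\varepsilon$.

*Step 4: return to $T$.* Let $t_{\bar v}$ be the largest maximizer of the likelihood over $[t_{-1},t_1]$. Then $\bar v=\hat v$ on $\mathcal G_t$, and
$$\int\big|\mathbb I\{\bar v>v\}-\mathbb I\{\tau>v\}\big|\,dv=(1-\bar v)\mathbb I\{\tau>1\}+(1+\bar v)\mathbb I\{\tau<-1\}.$$

Suppose that $\bar v<1<\tau$. The points $t_{\bar v}$ and $T$ lie on opposite sides of $t_1$, and the likelihood at each is at least the likelihood at $t_1$. On $\mathcal G_{t_1}$ apply (3.20), with base point $t_1$, to both points. It gives $|S_{t_1}|\le\rho_0$ and $1-\bar v\le2\rho_0/\kappa$, where $\rho_0$ is taken at $t_1$. By (3.9),
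$$\mathbf E_{t_1}(1-\bar v)\mathbb I\{\tau>1\}\le C\varepsilon.$$
Apply Lemma 3.4, with base point $t_1$ and $u=-1$, to the events $\{T>t_1,\ 1-\bar v>y\}$, and integrate over $0<y<2$. This yields the same bound under $\mathbf P_t$. The term with $\tau<-1$ is treated likewise.

We may thus replace $\hat v$ by $\tau$ in (3.23). By (3.15) and (3.21),
$$O(\varepsilon)=\int m(v)\big(\mathbf P_t\{T>t_v\}-\Phi(-v)\big)dv=b_N\int m(v)e^{-v^2/2}dv+O(\varepsilon).$$
Since $m\ge c$, we conclude that $b_N=O(\varepsilon)$. ∎

## 4. Appendix

*Proof of Lemma 3.1.* We use the inequality of Rozovskii (1974). For centered i.i.d. variables $Z_i$ with $\sigma^2=n\mathbf EZ_1^2>0$, it states that
$$\sup_x\Big|\mathbf P\Big\{\sum_{i\le n}Z_i\le\sigma x\Big\}-\Phi(x)\Big|\le\frac{Cn}{\sigma^3}\Big(\big|\mathbf EZ_1^3\mathbb I\{|Z_1|<\sigma\}\big|+\sup_{0<y\le\sigma}y\,\mathbf EZ_1^2\mathbb I\{|Z_1|\ge y\}\Big)$$
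with an absolute constant $C$.

Take $Z_i=\zeta_i-m/N$. Then $\Gamma(Z_1)\le C\gamma$; for the supremum one treats $y\le2|m|/N$ and $y>2|m|/N$ separately. Also $\sigma^2=n/N+O(\gamma)$. Since $Z_1$ is bounded, truncation at $\sigma$ changes $N\mathbf EZ_1^3$ by $O(\gamma)$. This proves the first assertion.

For the second we may assume that $m\ge0$. Integrating the tail bound gives $N\mathbf E\zeta^4\le C\gamma$. Hence $M=\mathbf Ee^{-\zeta}$ satisfies
$$N(M-1)=\tfrac12-m+O(\gamma),\qquad M^N=e^{1/2-m}(1+O(\gamma)).$$
Let $\mathbf E^*$ refer to the law with density $e^{-\zeta}/M$. Under it $N\mathbf E^*\zeta=m-1+O(\gamma)$ and $\Gamma(\zeta)\le C\gamma$.

For $W=\zeta_1+\dots+\zeta_N$ we have $\mathbf P\{W\le0\}=M^N\mathbf E^*e^W\mathbb I\{W\le0\}$. The function $e^y\mathbb I\{y\le0\}$ has total variation $2$. So, by the first assertion, the last expectation equals $e^{m-1/2}\Phi(-m)+O(\gamma)$. The lemma follows. ∎

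*Proof of Lemma 3.2.* First, $N|\mathbf E\xi|+\Gamma(\xi)\le C\varepsilon$. All terms except the third moment are bounded by (3.3) and (3.4). For $\alpha<1$, integration of (3.3) gives $N\mathbf E|\xi|^3\le C\varepsilon$. For $\alpha=1$ we use (1.3) with $z=\sqrt N/2$, together with (3.4).

Write $s_\theta=s_t(1+u\xi/2)+\bar r$, where $\bar r=r_u+us_t\eta\,\mathbb I_{A^c}/2$. By (3.1), (3.4) and the Cauchy–Schwarz inequality,
$$N\|\bar r\|^2\le C\varepsilon\langle u\rangle^3,\qquad N|(\xi^js_t,\bar r)|\le C\varepsilon\langle u\rangle^2,\quad1\le j\le4.$$
The case $j=1$ uses the last inequality in (3.1). Consequently
$$N\mathbf E_\theta\xi^j=N\mathbf E\xi^j(1+u\xi/2)^2+O(\varepsilon\langle u\rangle^3),\qquad j=1,2,3.$$
This gives the moment bounds in (3.6). The tail term and $P_\theta(A^c)$ are bounded by means of $s_\theta^2\le2\langle u\rangle^2s_t^2+2\bar r^2$. Lemma 3.1 now gives the first part of (3.7), since $\langle u\rangle^3e^{-|u|}$ is bounded.

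The same decomposition shows that $\sqrt N\xi_ts_\theta$ and $\sqrt N\xi_\theta s_\theta$ are both within $C(\varepsilon\langle u\rangle^3)^{1/2}$ of $2\dot s_t$ in $L_2(\mu)$. Thus
$$N\mathbf E_\theta(\xi_t-\xi_\theta)^2\le C\varepsilon\langle u\rangle^3\le1,\qquad|\xi_t-\xi_\theta|\le1.$$
So $S_t-S_\theta$ has fourth central moment at most $C\varepsilon\langle u\rangle^3$, and by (3.6) its mean is $u+o(1)$. Markov's inequality completes the proof. ∎

*Proof of Lemma 3.3.* Taylor's formula and (3.5) give the pointwise bound
$$\big|\lambda_v-Y_v+Y_v^2/4-v^3\xi^3/12\big|+(\lambda_v-v\xi)^2+\mathbb I_{B_v^c}\le Cd_v.$$
By (3.1),
$$N\mathbf EY_v=-N\|s_{t_v}-s_t\|^2=-v^2/4+O(\varepsilon\langle v\rangle^3),\qquad N\mathbf EY_v^2=v^2+O(\varepsilon\langle v\rangle^3).$$
With (3.4) and (3.6), this proves (3.10) and the smallness of $\langle v\rangle^{-4}\omega_v$.

The curve $s_\theta$ is injective and continuously differentiable, with $\|\dot s_\theta\|=1/2$. By compactness of $K$ there is $\kappa>0$ such that $-v^2/4\le N\mathbf EY_v\le-2\kappa v^2$ on $V$. The variable
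$$\rho_0=[U]_1+\Big|\sum\xi(X_i)^2-1\Big|+\Big(\sum\big([e(X_i)]_1^2+\mathbb I_{A^c}(X_i)\big)\Big)^{1/2}$$
is small. On $\mathcal G_t$ all $X_i$ lie in $A$, so that
$$\sum Y_v(X_i)=vS+N\mathbf EY_v+U(v).$$

Now (3.11) follows from $2\ln(1+y/2)\le y$ and (3.2). For (3.12) use $2\ln(1+y/2)\ge y-y^2$, valid for $|y|\le1$, and the bound $\sum Y_v(X_i)^2\le Cv^2$, valid for $|v|\le1$. Finiteness of $[e]_1$ implies $e_v=o(v)$ as $v\to0$, whence $\Lambda'(0)=S$.

By (3.11), both $e^{\Lambda(v)-vS}$ and $e^{-v^2/2}$ are at most $Ce^{-\kappa v^2/2}$. If all $X_i$ lie in $B_v$, the two exponents differ by $R(v)$, and (3.13) is Taylor's formula. Otherwise $\omega_v\ge1+|R(v)|$, and (3.13) is immediate. ∎

*Proof of the statements of Examples 2.2 and 2.3.* Let $g=(\sqrt f)'$. Put $\gamma=\min(p-1,0)$ for the exponential power density, and $\gamma=\min((k-3)/2,0)$ for the gamma density. Then $|g(x)|+|xg'(x)|\le C|x|^\gamma$ near zero, and $g'$ is square integrable away from zero. Splitting the integral at $|x|=2h$ gives
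$$\int(g(x+h)-g(x))^2dx\le Ch^{2\gamma+1}.$$
If $\gamma<0$, the range $-h<x<0$ contributes at least $\int_0^hg^2dx\ge ch^{2\gamma+1}$. So the largest $\alpha\le1$ for which (1.2) holds is $2\gamma+1$. For the density $\frac{15}{16}(1-x^2)^2$, the function $g$ has bounded variation, and (1.2) holds with $\alpha=1$.

For symmetric $f$ the expectation in (1.3) vanishes. For the gamma density, $\ell_0(x)=1-(k-1)/x$. Hence $\mathbf E_0|\ell_0|^3<\infty$ for $k>3$, whereas for $k=3$ the expectation in (1.3) is asymptotic to $-4\ln z$. Theorems 1.1 and 1.2 now give all the statements. ∎

*Proof of the statements of Example 2.4.* For $j\in\mathcal J_N$ we have $\beta_j\le3/8$, $q_j\le1/N$ and $q_j\beta_j^2/h_j^2=36h_j^\alpha$. Also $\sum_{\mathcal J_N}q_j\le2/N$.

The root density $\sigma_\theta$ of $L$ is constant for $\theta\le0$. For $\theta>0$ it satisfies $\|\dot\sigma_\theta\|\le C\theta^{\alpha/2}$ and $\|\ddot\sigma_\theta\|\le C\theta^{\alpha/2-1}$. This implies (1.2). For $\alpha=1$, the third absolute moment of the score of $L$ is at most $C\sup_jq_j(\beta_j/h_j)^3\le C$, which gives (1.3). Passing to the parameter $\int_0^\theta\sqrt I$ replaces $\dot s$ by $\dot s/(2\|\dot s\|)$. This preserves both properties, as well as the event $\{\hat\theta_N>0\}$.

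Let $\bar G$ be the mean of the first components. For $\theta\le0$, and at the points $\theta=h_j$, the log-likelihood ratio with respect to $\theta=0$ equals $N(\theta\bar G-\theta^2/2)$. Hence $\bar G>0$ implies $\hat\theta_N>0$.

For $j\in\mathcal J_N$, let $\mathcal E_j$ be the event that $-h_j\le\bar G<-h_j/2$, exactly one $L_i$ equals $j$, and none equals $-j$. On $\mathcal E_j$ the log-likelihood ratio is at most $Nh_j^2/2$ for $\theta\le0$. At $\theta=3h_j/2$ it is at least
$$\ln(1+\beta_j)-\tfrac{21}8Nh_j^2\ge\big(\tfrac{48}{11}-\tfrac{21}8\big)Nh_j^2>\tfrac12Nh_j^2.$$
So $\hat\theta_N>0$ on $\mathcal E_j$ as well. These events are disjoint from each other and from $\{\bar G>0\}$, and $\mathbf P_0(\mathcal E_j)\ge c\sqrt Nh_j\cdot Nq_j$. Therefore
$$\mathbf P_0\{\hat\theta_N>0\}-\frac12\ge cN^{-1/2}\sum_{j\in\mathcal J_N}h_j^{\alpha-1}\ge c\,a_N.\qquad∎$$
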